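\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\def\cN{{\cal N}}
\DeclareMathOperator{\tow}{tow}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}

\begin{document}
\title{On the least number of releases in the Sterile Insect Technique with residual fertility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the model of Aronna and Dumont for the Sterile Insect Technique, with a residual fertility below the elimination threshold and sterile males that die at least as fast as wild males. Leaving the dates free, we ask how many releases are needed to bring the wild population from its equilibrium down to a level $\eta\to0$. With bounded gaps between releases, this number grows at least like $\ln(1/\eta)$. We show that, for any stock of sterile males above the infimum that allows elimination, the least number is $\ln\ln(1/\eta)/\ln q+O(1)$, with an explicit $q>1$. The same $q$ is the critical ratio for geometrically spaced dates. Exceptions occur only when sterile and wild males have the same death rate. A second threshold for the residual fertility can then appear: below it one large release eliminates the population, and at it the least number is $\log^*(1/\eta)+O(1)$.

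Under a further condition, which holds whenever wild males die faster than females, we find the exact asymptotic cost of a campaign with a fixed number of releases. In any asymptotically optimal campaign, the batches shrink and the gaps grow geometrically, both with ratio $q$. We apply the results to \textit{Aedes albopictus} and \textit{Bactrocera dorsalis}.
\end{abstract}

\section{Introduction}

The Sterile Insect Technique (SIT) reduces a pest or vector population by flooding it with sterilized males, which divert wild females from fertile matings. A campaign has two costs. Every sterile male has to be reared, and every release is a field operation.

Sterilization is often imperfect. Aronna and Dumont \cite{AD} added a residual fertility $\epsilon$ to the sex-structured model of \cite{BCDV}, and identified the threshold $\epsilon=\cN_F^{-1}$ for elimination, where $\cN_F$ is the basic offspring number. They rank strategies numerically by both costs. They also observe that their feedback laws skip some of the scheduled dates. This raises the question studied here: \emph{if the dates are free, how few releases are enough, and how does the answer depend on $\epsilon$?}

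Most of the theory concerns the first cost. The total release is minimized over continuous controls in \cite{ADPV,BCDV2}, and numerically over a family of strategies in \cite{GS}. Stabilizing feedback laws are built in \cite{AAC,Bliman}. The impulsive strategies of \cite{AD,BCDV,BCDV2,SBD,ADY} use a periodic calendar. The closest work with free dates is \cite{ABPR}, where the dates and sizes of finitely many releases are optimized numerically, from first-order conditions, in an epidemic model. To our knowledge, the least number of releases has not been determined for these models.

Knipling \cite{Knipling} pointed out that a batch of fixed size gains strength as the wild population falls. We use this gain to lengthen the gaps. Let $\mu_M,\mu_F,\mu_S$ be the death rates of wild males, females and sterile males, with $\mu_S\ge\mu_M$, and let $\epsilon\cN_F<1$. In the mosquito case $\mu_F<\mu_M$, the answer is governed by
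\[
q=\frac{\mu_S}{\mu_S-\mu_F(1-\epsilon\cN_F)} .
\]
Starting from the wild equilibrium, a level $\eta$ can be reached with $\ln\ln(1/\eta)/\ln q+O(1)$ releases, and not with fewer. This holds for every fixed stock above the infimum needed for elimination, so that, to leading order, the two costs do not conflict. If only $n$ releases are allowed, the stock needed is $\eta^{-1/(q^n-1)+o(1)}$, and we find its exact equivalent. We also determine the least number of releases, up to a bounded term, for all other death rates with $\mu_S\ge\mu_M$. Doubly logarithmic counts and exponents of this form are known in batched bandit problems \cite{PRCS}, where they come from a similar recursion.

Section 2 presents the model and the case where one release suffices. Section 3 bounds what any sequence of releases can achieve. Section 4 builds open-loop controls on sparse calendars. Section 5 gives a closed-loop rule and the least number of releases. Section 6 finds the best dates and sizes for a prescribed number of releases. Section 7 treats the two species of \cite{AD}, and Section 8 discusses the limits of the results.

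\section{The impulsive SIT model with residual fertility}

A \emph{program} is a finite or infinite sequence of dates $0=t_1<t_2<\cdots$, without accumulation, and of batch sizes $U_i>0$. If there are only $n$ releases, we put $t_{n+1}=\infty$. The number of sterile males, weighted by their competitiveness $\gamma>0$, is
\[
s(t)=\gamma\sum_{t_i\le t}U_ie^{-\mu_S(t-t_i)} .
\]
The wild males $M$ and females $F$ follow the model of \cite{AD}:
\begin{equation}\label{model}
\left\{\begin{aligned}
M'&=b_M\,hE\,F-\mu_MM,\\
F'&=b_F\,hE\,F-\mu_FF,
\end{aligned}\right.
\qquad h\coloneqq\epsilon+(1-\epsilon)p,\qquad p\coloneqq\frac{M}{M+s}.
\end{equation}
Here $E\coloneqq e^{-\beta P}$, with $P\coloneqq M+F$ and $\beta>0$, accounts for competition. The birth rates are $b_M=r\rho$ and $b_F=(1-r)\rho$, where $\rho$ is the fecundity and $r\in(0,1)$ the sex ratio. Let $\cN_M=b_M/\mu_M$ and $\cN_F=b_F/\mu_F$. Throughout the paper we assume
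\begin{equation}\label{standing}
\cN_F>1,\qquad 0\le\epsilon<\cN_F^{-1},\qquad \mu_S\ge\mu_M .
\end{equation}
For $t\le0$ the population sits at the wild equilibrium
\[
(M^*,F^*)=\frac{\ln\cN_F}{\beta(\cN_M+\cN_F)}\,(\cN_M,\cN_F).
\]

A program \emph{reaches} $\eta$ if $P(t)\le\eta$ for some $t$. It \emph{eliminates} the population if $P(t)\to0$. Its \emph{total} is $\sum U_i$. Reaching a small $\eta$ corresponds to the first phase of the long term strategy of \cite{ADY,AD}. We study three quantities:
\begin{itemize}
\item $J_\infty$, the infimum of the totals of eliminating programs;
\item $n_J(\eta)$, the least number of releases of a program with total at most $J$ that reaches $\eta$;
\item $J_n(\eta)$, the infimum of the totals of programs with at most $n$ releases that reach $\eta$.
\end{itemize}
Since $F(t)\ge F^*e^{-\mu_Ft}$, a program whose gaps are at most $\tau$ makes at least $\ln(F^*/\eta)/(\mu_F\tau)$ releases before reaching $\eta$.

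At low density, the females decline at rate $\nu$ when $p=0$ and grow at rate $g$ when $p=1$, where
\[
\nu\coloneqq\mu_F(1-\epsilon\cN_F),\qquad g\coloneqq\mu_F(\cN_F-1),\qquad b\coloneqq g+\nu=(1-\epsilon)b_F .
\]
We also set
\begin{equation}\label{q}
\lambda\coloneqq\min(\nu,\mu_M),\quad a\coloneqq\mu_S-\lambda,\quad k\coloneqq\lambda\,\frac{g+\nu}{g+\lambda},\quad q\coloneqq1+\frac ka\ \text{ if }a>0 .
\end{equation}
We have $a=0$ exactly when $\mu_S=\mu_M\le\nu$. If $\nu\le\mu_M$, then $k=\nu$, and $q=\mu_S/(\mu_S-\nu)$ when $a>0$.

The letters $c,C$ denote positive constants that may change from line to line. They depend on the parameters of the model, but not on the program.

\subsection{Elementary estimates}

Solutions are positive. From $P'\le\rho/(e\beta)-\min(\mu_M,\mu_F)P$ we get $P\le C$ and $E\ge c$. Since $p\le h\le1$,
\begin{gather}
-\nu+bp-b_F\beta P\le F'/F\le-\nu+bp\le g,\label{F}\\
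c\,pF-\mu_MM\le M'\le b_MF-\mu_MM.\label{M}
\end{gather}
Put $x\coloneqq M/s$ and $y\coloneqq F/s$. Between releases,
\begin{equation}\label{x}
x'=b_MhE\,y+(\mu_S-\mu_M)x\ge c\,py,
\end{equation}
so $x$ and $p=x/(1+x)$ increase.

Integrating \eqref{M} over $[t-u,t]$ and using $F'\ge-\mu_FF$ gives $M(t)\le Ce^{-\mu_Mu}+b_Mue^{\mu_Fu}F(t)$ for all $u>0$. Hence
\begin{equation}\label{small}
P\text{ is small whenever $F$ is small, uniformly over all programs.}
\end{equation}
The sex ratio satisfies
\[
(M/F)'=hE\,(b_M-b_FM/F)+(\mu_F-\mu_M)M/F .
\]
If $\nu>\mu_M$, then $\mu_F>\mu_M$, and the inequality $M/F\ge b_M/b_F$ holds initially and persists. If $\nu<\mu_M$, we bound the right-hand side by $b_M-(\mu_M-\nu-b_F\beta P)M/F$. This is negative when $M/F$ is large, because $F$, and hence $P$, is then small. Thus
\begin{equation}\label{ratio}
F\le CM\ \text{ if }\nu>\mu_M,\qquad M\le CF\ \text{ if }\nu<\mu_M .
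\end{equation}

\subsection{Elimination by a single release}

Assume $\mu_S=\mu_M<\nu$ and take $0<\delta<\nu-\mu_M$. Suppose that no release follows a time $t_0$ at which
\begin{equation}\label{single}
s(t_0)\ge\frac b\delta\left(M(t_0)+\frac{b_M(\epsilon+\delta/b_F)}{\nu-\delta-\mu_M}\,F(t_0)\right).
\end{equation}
As long as $bp\le\delta$, we have $h\le\epsilon+\delta/b_F$ and, by \eqref{F}, $y(t_0+u)\le y(t_0)e^{-(\nu-\delta-\mu_M)u}$. Integrating \eqref{x} and using \eqref{single} then gives $bp<bx\le\delta$. So $bp<\delta$ for all $t\ge t_0$. Both $F$ and $M=xs$ decay exponentially, which proves our first statement.

\begin{prop}\label{p:single}
If $\mu_S=\mu_M<\nu$, any release after which \eqref{single} holds eliminates the population, with no further release.
\end{prop}

\section{Limits on the effect of the releases}

\subsection{The effective duration of the control}

We measure the control exerted up to time $t$ by
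\[
I(t)\coloneqq\int_0^t(1-p)\,du .
\]
Our aim is to bound the population from below in terms of $I$ alone. Let $Y\coloneqq F$ if $\nu\le\mu_M$, and $Y\coloneqq M$ otherwise. By \eqref{F} and \eqref{M}, for some $c_1>0$,
\[
\frac{Y'}{Y}\ge-\lambda-b_F\beta P+c_1\frac{pF}{Y},\qquad
\frac{F'}{F}\ge g-b(1-p)-b_F\beta P .
\]
We combine these with the weight $\alpha=g/(g+\lambda)$, for which $\alpha\lambda=(1-\alpha)g$ and $(1-\alpha)b=k$. To absorb the competition terms, let
\[
Q\coloneqq\frac{b_F\beta}{\min(b_M,\mu_M)}\Big(M+\frac{2b_M}{\nu}F\Big).
\]
This function is bounded, and $Q'\le-b_F\beta P+C_1pF$ by \eqref{F} and \eqref{M}. Therefore $Z\coloneqq Q-\alpha\ln Y-(1-\alpha)\ln F$ satisfies
\[
Z'\le k(1-p)-pF\,(\alpha c_1/Y-C_1).
\]
If $Y\ge\alpha c_1/(2C_1)$, then $F\ge c$ by \eqref{small}, and so $Z\le C$. Hence there is a constant $Z_0\ge Z(0)$ such that
\begin{equation}\label{Z}
Z'\le k(1-p)-c\,pF/Y\qquad\text{whenever }Z>Z_0 .
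\end{equation}
It follows that $Z\le Z_0+kI$. Since $F\le CY$ by \eqref{ratio}, we obtain $Y\ge ce^{-kI}$.

When $\nu\le\mu_M$ we also need a bound on $M$. By \eqref{M}, there is $c_2>0$ such that $M'/M\ge-\mu_M(1-p)$ whenever $M\le c_2F$. Moreover $Fe^{\mu_MI}\ge Fe^{\nu I}\ge c$. So $Me^{\mu_MI}$ is nondecreasing whenever it lies below a fixed positive constant. We record both bounds.

\begin{prop}\label{p:depth}
Every program satisfies $P\ge Y\ge ce^{-kI}$ at all times. If $\nu\le\mu_M$, it also satisfies $M\ge ce^{-\mu_MI}$.
\end{prop}

\subsection{The contribution of one release}

We now leave aside the case $\mu_S=\mu_M<\nu$. Write $I_i=I(t_i)$. Choose $\ell\ge2$ with $s(t_i)\le e^\ell$, and put $\zeta\coloneqq kI_i+\ell$. On the gap $[t_i,t_{i+1})$, which may be infinite, we use the time $u=t-t_i$. We have to bound
\[
I_{i+1}-I_i=\int\frac{du}{1+x}.
\]

If $\nu>\mu_M$, then $x'\ge ax$ with $a>0$, and $x(0)\ge ce^{-\zeta}$ by Proposition \ref{p:depth}. So $I_{i+1}-I_i\le\zeta/a+C$.

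If $\nu\le\mu_M$, Proposition \ref{p:depth} gives $x(0)\ge p(0)\ge e^{-C\zeta}$. Since $p$ increases, it also gives
\[
y(u)\ge c\exp\Big(-\zeta+au+\nu\int_0^up\Big)\ge ce^{\omega u-\zeta},\qquad \omega\coloneqq a+\nu p(0)\in(0,\mu_S].
\]
By \eqref{x}, $(x+\ln x)'=x'/p\ge cy$. Integrating, we find
\[
2x(u)\ge x(u)+\ln x(u)\ge ce^{\omega u-\zeta}-C\zeta .
\]
Hence $x(u)\ge e^{\omega(u-u_0)}$ for $u\ge u_0\coloneqq(\zeta+C\ln\zeta)/\omega$, with $C$ large enough. Thus $I_{i+1}-I_i\le u_0+1/\omega$. Using either $\omega\ge a$ or $\omega\ge\nu e^{-C\zeta}$, we conclude that
\begin{equation}\label{step}
I_{i+1}-I_i\le
\begin{cases}
\zeta/a+C\ln\zeta&\text{if }a>0,\\
e^{C\zeta}&\text{if }\mu_S=\mu_M=\nu .
\end{cases}
\end{equation}

Suppose that every batch is at most $J$. We may then take $\ell=\ell_i=\max(2,\ln(\gamma J))+\ln i$, and we write $\zeta_i=kI_i+\ell_i$.

If $a>0$, then $\zeta_{i+1}\le q\zeta_i+C\ln\zeta_i$. This first gives $\ln\zeta_i=O(i)$. The series $\sum q^{-i}\ln\zeta_i$ therefore converges, and $\zeta_i=O(q^i)$.

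If $\mu_S=\mu_M=\nu$, then $\zeta_{i+1}\le e^{C\zeta_i}$, whence $2C\zeta_{i+1}\le\exp(2C\zeta_i)$. To express the resulting bound, let $\tow(0)=1$ and $\tow(m+1)=e^{\tow(m)}$. We denote by $\log^*z$ the least $m$ with $\tow(m)\ge z$.

Finally, if the total is at most $J$, the same $\ell=\max(2,\ln(\gamma J))$ serves for every $i$. These three iterations yield the following bounds.

\begin{prop}\label{p:lower}
Suppose that every batch is at most $J$. There is an integer $C_J$, independent of the program and of $n$, such that
\[
kI(t_{n+1})\le C_Jq^n\ \text{ if }a>0,\qquad kI(t_{n+1})\le\tow(n+C_J)\ \text{ if }\mu_S=\mu_M=\nu .
\]
If $a>0$ and the total is at most $J$, then $kI(t_{n+1})\le(q^n-1)\ell+C_n\ln\ell$, where $\ell=\max(2,\ln(\gamma J))$ and $C_n$ is independent of $J$ and of the program.
\end{prop}

\section{Open-loop control on sparse calendars}

We next estimate how long one release keeps the population under a decreasing envelope. As in \cite{BCDV,AD,Bliman}, we use a bound on $M/s$ that forces the females to decline. We also let that bound fail at the end of the gap, for as long as the envelope allows.

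Fix $0<\delta<\lambda$ and set
\[
\lambda_\delta\coloneqq\lambda-\delta,\qquad q_\delta\coloneqq1+\frac{\lambda_\delta\,(g+\nu-\delta)}{(g+\lambda_\delta)(a+\delta)} .
\]
Call a state \emph{$A$-bounded} if $F\le A$ and $M\le b_MA/\delta$. Suppose that the state at time $t_0$ is $A$-bounded and that
\begin{equation}\label{R}
s(t_0)\ge b\,b_MAR/\delta^2\qquad\text{for some }R\ge1 .
\end{equation}
Use the time $u=t-t_0$, and put
\[
\sigma\coloneqq\frac{\ln R}{a+\delta},\qquad L\coloneqq\frac{g+\nu-\delta}{g+\lambda_\delta}\,\sigma=\frac{q_\delta-1}{\lambda_\delta}\ln R\ \ge\sigma .
\]
As long as $F\le Ae^{-\lambda_\delta u}$, comparison in \eqref{M} gives $M\le(b_MA/\delta)e^{-\lambda_\delta u}$, because $\mu_M\ge\lambda_\delta+\delta$. For $u\le\sigma$ this implies $bp<bx\le\delta e^{(a+\delta)u}/R\le\delta$, and so $F'/F<-(\nu-\delta)\le-\lambda_\delta$. The bound on $F$ therefore persists up to $\sigma$. After $\sigma$ we only use $F'/F\le g$. Thus
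\begin{equation}\label{twophase}
bp<\delta\ \text{ on }[0,\sigma],\qquad F(u)\le Ae^{-(\nu-\delta)\sigma+g(u-\sigma)}\ \text{ on }[\sigma,L].
\end{equation}
The last exponent is at most $-\lambda_\delta u$ on $[\sigma,L]$, with equality at $u=L$. This establishes the next proposition.

\begin{prop}\label{p:gap}
If the state at $t_0$ is $A$-bounded and \eqref{R} holds, then the state at $t_0+u$ is $Ae^{-\lambda_\delta u}$-bounded for $0\le u\le L$. In particular, it is $AR^{1-q_\delta}$-bounded at $t_0+L$.
\end{prop}

Assume now $a>0$, so that $q_\delta=q+O(\delta)$. Take a calendar whose gaps are bounded below, and $\delta$ such that $\limsup t_{i+1}/t_i<q_\delta$. The wild equilibrium is $F^*$-bounded. We apply Proposition \ref{p:gap} at each date, with $A=F^*e^{-\lambda_\delta t_i}$ and $L=t_{i+1}-t_i$. Condition \eqref{R} is then met by
\begin{equation}\label{sizes}
U_i=\frac{b\,b_MF^*}{\gamma\delta^2}\exp\Big(\frac{\lambda_\delta}{q_\delta-1}\,(t_{i+1}-q_\delta t_i)\Big).
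\end{equation}
For large $i$ the exponent is at most a negative multiple of $t_i$, so $\sum U_i<\infty$.

Conversely, take an eliminating program with bounded batches. By Propositions \ref{p:depth} and \ref{p:lower}, it has infinitely many releases. Since $P\to0$, \eqref{F} gives $F'/F\ge g/2-b(1-p)$ for large $t$. As $F$ is bounded, $gt/2\le bI(t)+O(1)$, and Proposition \ref{p:lower} bounds $t_n$. The two directions combine as follows.

\begin{thm}[Critical spacing of the dates]\label{t:calendar}
Assume \eqref{standing} and $a>0$.
\begin{itemize}
\item[(i)] On any infinite calendar with gaps bounded below and $\limsup t_{i+1}/t_i<q$, the batches \eqref{sizes}, with $\delta$ small enough, have a finite total and eliminate the population exponentially fast.
\item[(ii)] Every eliminating program with bounded batches is infinite and satisfies $t_n=O(q^n)$.
\end{itemize}
In particular, if the gaps grow geometrically, elimination with bounded batches is possible when their ratio is below $q$ and impossible when it is above $q$.
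\end{thm}

\section{Closed-loop control approach}

\subsection{Releasing when the decline stalls}

Call $t$ a \emph{stall time} if $M'(t)\ge0$ and $F'(t)\ge0$, the derivatives being computed before any release at $t$. Thus $t=0$ is a stall time. The \emph{stall rule} makes each release at the first stall time after the previous one. This rule for the dates involves no parameter of the model.

Let $m=M/\cN_M$, $f=F/\cN_F$ and $W\coloneqq\max(m,f)$. System \eqref{model} reads
\[
m'=\mu_M(hEF-m),\qquad f'=\mu_F(hEF-f).
\]
A stall means $hEF\ge W$. Hence \emph{$W$ does not increase until the next stall.}

Fix $W_0>0$ such that $W\le W_0$ implies $b_F\beta P\le g/2$. We claim that \emph{if $W\le W_0$ at some time followed by neither a stall nor a release, then $P\to0$.} Indeed, if $x\to\infty$, then $F$ would grow exponentially by \eqref{F}. So $x$ is bounded, and $M=xs$ decays exponentially. As $p$ increases, \eqref{M} shows that $F$ is integrable. Being Lipschitz, $F$ tends to $0$.

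Now let a release be made at a stall time $t_0$, with $s(t_0)\ge e^zF(t_0)$ and $z$ large. At a stall $\mu_MM\le b_MF$, so the state is $F(t_0)$-bounded for every $\delta<\lambda$. We apply Proposition \ref{p:gap} with $A=F(t_0)$ and $R=\delta^2e^z/(b\,b_M)$, choosing $\delta$ below. It gives
\[
\cN_FW(t_0+L)\le(C/\delta)\,R^{1-q_\delta}F(t_0).
\]
By \eqref{twophase}, the next stall $t'$ comes after $t_0+\sigma$. If $t'\le t_0+L$, then \eqref{twophase} gives $F(t')\le R^{1-q_\delta}F(t_0)$. If $t'>t_0+L$, then $F(t')\le\cN_FW(t_0+L)$. In both cases $F(t')\le(C/\delta)R^{1-q_\delta}F(t_0)$.

If $a>0$ we take $\delta=1/z$. If $a=0$ we take $\delta$ such that $R=e$, and then $q_\delta-1\ge c/\delta\ge ce^{z/2}$. For large $z$ we obtain $\sigma\ge c$ and
\[
F(t')\le e^{-\psi(z)}F(t_0),\qquad
\psi(z)\coloneqq\begin{cases}(q-1)z-C\ln z&\text{if }a>0,\\ e^{z/3}&\text{if }a=0.\end{cases}
\]
If there is no next stall, then $P\to0$, because $W(t_0+L)\le W_0$ for large $z$.

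We iterate this estimate for batches with $U_i/2\le U_{i+1}\le U_i$. The numbers $z_i\coloneqq\ln(\gamma U_i/F(t_i))$ satisfy
\begin{equation}\label{zrec}
z_{i+1}\ge z_i+\psi(z_i)-\ln2,\qquad \ln\frac1{P(t_i)}\ge z_i-\ln(\gamma U_1)-C,
\end{equation}
provided $z_1$ exceeds a large constant $z_*$. If $a>0$, we first get $z_{i+1}\ge\frac{1+q}2z_i$. The product of the factors $1-C\ln z_i/z_i$ then converges, so $z_i\ge cq^i$. If $a=0$, we get $z_{i+1}/6\ge\exp(z_i/6)$, so $z_i\ge\tow(i-1)$. We have reached the following conclusion.

\begin{prop}\label{p:stall}
Start the stall rule at a stall time, with batches such that $U_i/2\le U_{i+1}\le U_i$ and $\gamma U_1\ge e^{z_*}F$ at that time. As $\eta\to0$, it reaches $\eta$ after at most $\ln\ln(1/\eta)/\ln q+O(1)$ releases if $a>0$, and after at most $\log^*(1/\eta)+O(1)$ releases if $a=0$.
\end{prop}

Since $W$ does not increase between stalls, the rule also eliminates the population. Halving the batch at each release shows that $J_\infty<\infty$.

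\subsection{Mixed strategies and the least number of releases}

Let $J>J_\infty$, and take an eliminating program with total $J'<J$. Follow it until $W$ is very small, cancel its remaining releases, and wait for a stall. If none comes, the population is eliminated. Otherwise $F$ is still very small at the stall, and Proposition \ref{p:stall} applies to the batches $2^{-i}(J-J')$, $i\ge1$. When $\mu_S=\mu_M<\nu$, we use instead Proposition \ref{p:single}, with one batch $J-J'$.

In each case the total is at most $J$, and the number of releases in the first stage does not depend on $\eta$. Propositions \ref{p:depth} and \ref{p:lower} supply the matching lower bounds. This proves our main result.

\begin{thm}[Least number of releases]\label{t:count}
Assume \eqref{standing} and fix $J>J_\infty$. As $\eta\to0$,
\[
n_J(\eta)=
\begin{cases}
\dfrac{\ln\ln(1/\eta)}{\ln q}+O(1)&\text{if }\mu_S>\min(\nu,\mu_M),\\[8pt]
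\log^*(1/\eta)+O(1)&\text{if }\mu_S=\mu_M=\nu,\\[3pt]
O(1)&\text{if }\mu_S=\mu_M<\nu .
\end{cases}
\]
The lower bounds remain true if $J$ only bounds each batch. For $J$ large enough, the stall rule with $U_i=2^{-i}J$ attains the first two estimates, and $n_J(\eta)=1$ in the third case.
\end{thm}

\begin{rem}[On the irradiation dose]
The ratio $q$ decreases strictly with $\epsilon$ and with $\mu_S$, and $\ln q\sim(1-\epsilon\cN_F)\mu_F/\mu_S$ as $\epsilon\cN_F\to1$. It does not depend on $\gamma$. So, as long as $J>J_\infty$, a loss of competitiveness affects only the bounded term, while residual fertility affects the leading term. For this cost, Theorem \ref{t:count} supports the preference for full sterility expressed in \cite{AD}, provided the higher dose does not shorten the life of the sterile males.
\end{rem}

Finally, let $a>0$, fix $n$, and run the stall rule with $n$ equal batches $U\to\infty$. By \eqref{zrec}, $z_{n+1}\ge q^nz_1-O(\ln z_1)$, with $z_1=\ln U+O(1)$. So either $P\to0$, or
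\[
\ln(1/P(t_{n+1}))\ge(q^n-1)\ln U-O(\ln\ln U),
\]
where $t_{n+1}$ is the stall that follows the last release. Proposition \ref{p:depth} and the last part of Proposition \ref{p:lower} show that no program does better, up to the error term.

\begin{thm}[Total against number of releases]\label{t:trade}
Assume \eqref{standing} and $a>0$. For each fixed $n\ge1$, as $\eta\to0$,
\[
\ln J_n(\eta)=\frac{\ln(1/\eta)}{q^n-1}+O\big(\ln\ln(1/\eta)\big).
\]
\end{thm}

\section{Best use of a prescribed number of releases}

In this section we assume $\nu<\mu_M$. Then $a=\mu_S-\nu>0$, $q-1=\nu/a$ and $P\le CF$. We fix $n$, on which constants may now depend, and let $\eta\to0$. Put
\[
D\coloneqq\ln(1/\eta),\qquad \ell_*\coloneqq\frac D{q^n-1},\qquad w_i\coloneqq\frac{(q-1)q^{n-i}}{q^n-1}\quad(1\le i\le n),
\]
so that $\sum w_i=1$. By \eqref{F}, there are constants $x_1,c_0>0$ such that
\begin{equation}\label{rebound}
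F'>0\qquad\text{whenever }x\ge x_1\text{ and }F\le c_0 .
\end{equation}

\subsection{The dates}

Call a family of programs, indexed by $\eta$, \emph{efficient} if each has at most $n$ releases, reaches $\eta$, and has total at most $e^{\ell_*+o(D)}$. By Theorem \ref{t:trade}, families with total equivalent to $J_n(\eta)$ are efficient.

Take an efficient family. Let $T$ be the first time at which $P=\eta$, and let $n'\le n$ be the number of releases before $T$. We now write $t_{n'+1}=T$ and $s_i=s(t_i)$. With $\ell_i=\max(2,\ln s_i)\le\ell_*+o(D)$, estimate \eqref{step} gives
\[
\nu I_{i+1}\le q\,\nu I_i+(q-1)\ell_i+o(D).
\]
Together with Proposition \ref{p:depth}, this yields $D-C\le\nu I(T)\le(q^{n'}-1)\ell_*+o(D)$. So $n'=n$ for small $\eta$, and each of these inequalities is an equality up to $o(D)$. In particular
\[
\ln s_i\sim\ell_*,\qquad \nu I_i=(q^{i-1}-1)\ell_*+o(D).
\]

We now pass from $I$ to $t$. Here $Y=F$ and $Z=\ln(1/F)+O(1)$. Let $t_0$ be the last time before $T$ at which $Z\le Z_0$. Integrating \eqref{Z} over $[t,T]$ gives
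\[
\nu I(t)+c\int_t^Tp\le Z(t)+o(D)\qquad(t_0\le t\le T).
\]
Taking $t=t_0$, we get $I(t_0)=o(D)$ and $\int_{t_0}^Tp=o(D)$. Hence $t_2-t_0\ge I_2-I(t_0)\ge cD$. Since $p$ increases on $[0,t_2)$, it is $o(1)$ on $[0,t_0]$, and so $t_0=o(D)$. Therefore $I(t)=t+o(D)$ on $[0,T]$. Recalling that $-C\le Z\le Z_0+\nu I$, we obtain
\begin{equation}\label{dates}
\ln\frac1{F(t)}=\nu t+o(D)\ \text{ uniformly on }[0,T],\qquad t_{i+1}-t_i\sim L_i\coloneqq\frac{w_{n+1-i}}{\nu}D .
\end{equation}
For $i\ge2$ we have $s(t_i^-)\le e^{\ell_*-cD}$, so $s_i\sim\gamma U_i$ for every $i$.

In the next two subsections we find a function $G(\eta)$ with two properties.
\begin{itemize}
\item[(A)] Every efficient family satisfies $\prod s_i^{w_i}\ge(1-o(1))G$.
\item[(B)] For each $\iota\in(0,1)$ and all small $\eta$, the batches
\[
\gamma U_i=S_i\coloneqq(1+\iota)\,w_i\,G\prod_jw_j^{-w_j}
\]
reach $\eta$ for suitable dates. Note that $\prod S_i^{w_i}=(1+\iota)G$.
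\end{itemize}

\subsection{The partially sterile case, $\epsilon>0$}\label{s:partial}

We show that the rebound after a large release has a universal profile. Shift time so that a release occurs at $0$, put $s_0=s(0)$, and suppose that no release follows. Let $H(t)\coloneqq e^{-\nu t}/F(t)$. From \eqref{F}, $p\le CF/s$ and $P\le CF$, we get
\begin{equation}\label{H}
-Ce^{at}/s_0\le H'\le Ce^{-\nu t}.
\end{equation}
We let $s_0\to\infty$ in two situations.

In the first, the release is the first of the program. On bounded intervals the solution tends to the solution of \eqref{model} with $h\equiv\epsilon$ issued from $(M^*,F^*)$. For the latter $0\le H'\le Ce^{-\nu t}$, so the limit $\Phi\coloneqq\lim_{t\to\infty}e^{\nu t}F(t)$ exists and is positive. We set $\phi=\Phi$. In the second situation, $F(0)\to0$, and we set $\phi=F(0)$.

Define $T_0$ and $\chi$ by
\[
e^{aT_0}=s_0/\phi,\qquad \chi\coloneqq\phi e^{-\nu T_0}=\phi^qs_0^{1-q}.
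\]
There is $t'\le T_0/2$ such that $\phi H(t')\to1$ and $\phi e^{-\nu t'}\to0$. Indeed, we may let $t'\to\infty$ slowly in the first situation, and take $t'=0$ in the second. By \eqref{H},
\begin{equation}\label{Hlim}
|\phi H(t)-1|\le o(1)+Ce^{a(t-T_0)}\qquad(t\ge t').
\end{equation}
The functions $(\tilde M,\tilde F)(v)=(M,F)(T_0+v)/\chi$ solve \eqref{model} with $s=e^{-\mu_Sv}$ and with $\beta$ replaced by $\beta\chi\to0$. Also $\phi H(T_0+v)=e^{-\nu v}/\tilde F(v)$. By \eqref{Hlim}, the bounds $-\mu_F\le\tilde F'/\tilde F\le g$ and $\tilde M\le C\tilde F$, and the Arzel\`a--Ascoli theorem, they have locally uniform limit points. Each limit point is a solution $(M_\circ,F_\circ)$ on $\mathbb R$ of \eqref{model}, with $\beta=0$ and $s=e^{-\mu_Sv}$, such that
\[
0\le M_\circ\le CF_\circ,\qquad e^{\nu v}F_\circ(v)\to1\quad\text{as }v\to-\infty .
\]

Such a solution is unique. Since $\nu<\mu_M$, it satisfies
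\[
e^{\nu v}F_\circ(v)=1+b\int_{-\infty}^vp\,e^{\nu u}F_\circ\,du,\qquad
M_\circ(v)=b_M\int_{-\infty}^ve^{-\mu_M(v-u)}hF_\circ\,du .
\]
For two such solutions let $\Delta(v)=\sup_{u\le v}e^{\nu u}(|M_1-M_2|+|F_1-F_2|)<\infty$. For $v\le0$ we have $p_j\le Ce^{av}$ and $|p_1-p_2|\le e^{av}\Delta(v)$. The two identities, used in turn, give $\Delta(v)\le Ce^{av}\Delta(v)$. So the solutions agree for very negative $v$, and hence everywhere. The whole family $(\tilde M,\tilde F)$ therefore converges.

Because $\epsilon>0$, we have $M_\circ>0$. Along this solution $y'\ge ay$, so $x\to\infty$ by \eqref{x}, and $F_\circ'/F_\circ\to g$. Thus $F_\circ\to\infty$ at both ends of $\mathbb R$, and we can define
\[
c_F\coloneqq\min F_\circ>0,\qquad c_P\coloneqq\min(M_\circ+F_\circ)>0 .
\]
Take $v_0$ large. For $t\le T_0-v_0$, \eqref{H} gives $H\le C/\phi$, so $F\ge c\chi e^{\nu v_0}$. For $t\ge T_0+v_0$ we have $x\ge x_1$, so $F\ge\min(F(T_0+v_0),c_0)$ by \eqref{rebound}. Only bounded values of $v$ thus matter for the infima, and
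\begin{equation}\label{inf}
\inf_{t\ge0}F\sim c_F\,\phi^qs_0^{1-q},\qquad \inf_{t\ge0}P\sim c_P\,\phi^qs_0^{1-q}.
\end{equation}

By \eqref{dates}, this applies to each release of an efficient family. We use the first formula on the first $n-1$ gaps and the second on the last gap. This gives
\[
\eta\ge(1-o(1))\,\Gamma_n\prod_is_i^{-(q-1)q^{n-i}},\qquad \Gamma_n\coloneqq c_P\,c_F^{(q^n-q)/(q-1)}\,\Phi^{q^n}.
\]
This is (A), with $G=(\Gamma_n/\eta)^{1/(q^n-1)}$. For (B), we place each new release at the time $T_0+v$ after the previous one, where $v$ minimizes $F_\circ$. The infima in \eqref{inf} are then asymptotically attained. Since $s_i\ge S_i$, we get $\inf P\le(1+o(1))(1+\iota)^{1-q^n}\eta<\eta$.

\subsection{The fully sterile case, $\epsilon=0$}

Now $\nu=\mu_F$, $b=b_F$, $h=p$ and $d\coloneqq\mu_M-\mu_F>0$. Wild males become rare relative to females, which delays the rebound. We follow this effect through $\xi\coloneqq\ln(F/M)$, which is bounded below by \eqref{ratio}. Between releases,
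\begin{gather}
y'=ay+bEpy,\qquad x'\ge b_MEpy,\label{xy}\\
\xi'=d+Ep\,(b-b_Me^\xi),\qquad(\xi-x)'\le d+bEp-b_MEy .\label{xi}
\end{gather}
The last inequality uses $pe^\xi=(1-p)y$. We shall prove (A) and (B) with
\[
G=\Big(\frac{(F^*)^{q^n}}{\eta}\Big)^{1/(q^n-1)}\prod_i(y_i^*)^{-w_i},\qquad y_i^*\coloneqq\frac{a\,d\,L_i}{b_M}.
\]

\medskip\noindent\emph{Property (A).}
Let $t_i'$ be the first time in $[t_i,t_{i+1})$ at which $x=x_1$, or $t_{i+1}$ if there is none. Note that $x(t_i)\to0$ and $y(t_i)\to0$. Put $y_i=y(t_i'^{\,-})$. Since $F(t_{i+1})\to0$, \eqref{rebound} gives $F(t_{i+1})\ge F(t_i')$. On each gap $F^qs^{1-q}$ is nondecreasing, because $q\mu_F=(q-1)\mu_S$. Hence
\[
F(t_{i+1})\ge F(t_i)^q(s_iy_i)^{1-q}.
\]
Iterating from $F(0)=F^*$ to $F(T)\le\eta$, we see that (A) follows from
\begin{equation}\label{goal}
\sum_iw_i\ln(y_i/y_i^*)\le o(1).
\end{equation}

In this paragraph all integrals are over $[t_i,t_i']$. By \eqref{xy}, $\int Epy\le x_1/b_M$, and so $a\int y\ge y_i-C$. Also $\int Ep\le C$: where $y\ge1$ this follows from the bound on $\int Epy$, and where $y\le1$ it follows from $p\le Cy$ and $y'\ge ay$. Next, for a small fixed $c$, the integral of $y$ over $[0,cD]$ tends to $0$, because $\ln s_1\sim\ell_*$. On $[cD,T]$, $E\to1$ uniformly by \eqref{dates}. Therefore $\int Ey\ge(1-o(1))y_i/a-C$, and \eqref{xi} gives
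\[
\xi(t_i')\le\xi(t_i)+d\,(t_{i+1}-t_i)-(1-o(1))\,b_My_i/a+C .
\]

On $[t_i',t_{i+1})$ we have $Ep\ge c$, so $\xi'<0$ when $\xi$ is large. As $\xi$ is bounded below, $\xi(t_{i+1})\le\xi(t_i')+C$. Summing over the gaps and using the lower bound on $\xi$ again, we find
\[
\sum_{j\le i}(y_j-y_j^*)\le o(D)\qquad(1\le i\le n).
\]
The numbers $w_i/y_i^*$ are positive, decreasing in $i$, and $O(1/D)$. Abel summation thus gives $\sum_i(w_i/y_i^*)(y_i-y_i^*)\le o(1)$. Since $\ln z\le z-1$, \eqref{goal} follows.

\medskip\noindent\emph{Property (B).}
Here constants may depend on $\iota$. Put $\hat y_i=y_i^*/(1+\iota/2)$. Define the times $t_1,\dots,t_{n+1}$ by $F^*e^{-\mu_Ft_i}=f_i$, where
\[
f_1=F^*,\qquad f_{i+1}=f_i^q(S_i\hat y_i)^{1-q}.
\]
Then $t_{i+1}-t_i\sim L_i$ and
\[
\frac{f_i}{S_i}\,e^{a(t_{i+1}-t_i)}=\hat y_i,\qquad f_{n+1}=\Big(\frac{1+\iota/2}{1+\iota}\Big)^{q^n-1}\eta .
\]
As long as $F\le(1+\iota/4)F^*e^{-\mu_Ft}$, we have on the $i$-th gap
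\[
y\le\bar y\coloneqq(1+\iota/4)\,\hat y_i\,e^{-a(t_{i+1}-t)} .
\]
The function $b_M\int_{t_i}^t\bar y$ is convex and vanishes at $t_i$. For small $\eta$, it is at most $(d-c)(t_{i+1}-t_i)$ at $t_{i+1}$. So $b_M\int_0^ty\le(d-c)t$. Since $M'/M\le-\mu_M+b_My$, we get
\[
M\le M^*e^{-(\mu_F+c)t},\qquad x\le Ce^{-ct}\bar y .
\]
Now $\int_0^{t_{n+1}}e^{-ct}\bar y\to0$, because $\bar y\le CDe^{-at_2/2}$ on $[0,t_2/2]$ and $\bar y\le CD$ afterwards. By \eqref{F}, $F\le(1+o(1))F^*e^{-\mu_Ft}$. The assumed bound therefore persists up to $t_{n+1}$, and $P(t_{n+1})\le(1+o(1))f_{n+1}<\eta$.

\subsection{The batch sizes}

The weighted inequality of arithmetic and geometric means gives
\[
\sum_iU_i\ge\prod_i(U_i/w_i)^{w_i},
\]
with equality only when the $U_i$ are proportional to the $w_i$. With (A) and (B), it shows that $\gamma J_n(\eta)\sim G\prod w_i^{-w_i}$. By compactness of the simplex, asymptotic equality forces $U_i/\sum_jU_j\to w_i$. When $\epsilon=0$ the formula simplifies, because $w_iw_{n+1-i}=(q-1)^2q^{n-1}/(q^n-1)^2$ does not depend on $i$. With \eqref{dates}, this completes the proof of our last theorem.

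\begin{thm}[Optimal campaigns with $n$ releases]\label{t:shape}
Assume \eqref{standing} and $\nu<\mu_M$. Fix $n\ge1$ and let $\eta\to0$.
\begin{itemize}
\item[(i)] If $\epsilon>0$, then, with $\Gamma_n$ as in Subsection \ref{s:partial},
\[
J_n(\eta)\sim\frac1\gamma\Big(\prod_iw_i^{-w_i}\Big)\Big(\frac{\Gamma_n}{\eta}\Big)^{1/(q^n-1)} .
\]
\item[(ii)] If $\epsilon=0$, then
\[
J_n(\eta)\sim\frac{r\rho\,\mu_FF^*}{\gamma(\mu_S-\mu_F)(\mu_M-\mu_F)}\;\frac{(q^n-1)^2}{(q-1)^2q^{n-1}}\;\frac{(F^*/\eta)^{1/(q^n-1)}}{\ln(1/\eta)} .
\]
\item[(iii)] In both cases, take any programs with at most $n$ releases that reach $\eta$ with total equivalent to $J_n(\eta)$. For small $\eta$ they have exactly $n$ releases, and for $1\le i\le n$,
\[
\frac{U_i}{J_n(\eta)}\to\frac{(q-1)q^{n-i}}{q^n-1},\qquad
t_{i+1}-t_i\sim\frac{(q-1)q^{i-1}}{q^n-1}\,\frac{\ln(1/\eta)}{\nu},
\]
where $t_{n+1}$ is the time at which $\eta$ is first reached.
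\end{itemize}
\end{thm}

\begin{rem}
By (iii), the product of a batch and of the gap that follows it is asymptotically the same for all releases.
\end{rem}

\section{Applications}

We evaluate the formulas with the parameters of \cite{AD}. Table \ref{tab} gives $q$ and the leading coefficient $1/\ln q$ of Theorem \ref{t:count}.

\begin{table}[h]
\centering
\begin{tabular}{|c|cccc|ccc|}\hline
&\multicolumn{4}{c|}{\textit{Aedes albopictus}}&\multicolumn{3}{c|}{\textit{Bactrocera dorsalis}}\\ \hline
$\epsilon$&$0$&$0.5\%$&$1\%$&$1.5\%$&$0.1\%$&$0.2\%$&$0.3\%$\\
$q$&$2.31$&$1.74$&$1.40$&$1.17$&$8.58$&$2.61$&$1.54$\\
$1/\ln q$&$1.2$&$1.8$&$3.0$&$6.5$&$0.5$&$1.0$&$2.3$\\ \hline
\end{tabular}
\caption{Critical ratio and leading coefficient of the least number of releases.}\label{tab}
\end{table}

\subsection{The \textit{Aedes albopictus} case}

Here $\mu_F=1/15$, $\mu_M=1/13$, $\mu_S=1/8.5$ and $\cN_F=49.95$. All four theorems apply for every $\epsilon<\cN_F^{-1}\approx2\%$. A residual fertility of $1.5\%$ multiplies the leading coefficient by about $5.5$. With full sterility and three releases, the limiting optimal shares of the stock are $61.7\%$, $26.7\%$ and $11.6\%$. The three gaps take the same shares of the campaign, in reverse order.

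\subsection{The \textit{Bactrocera dorsalis} case}

Here $\mu_S=\mu_M=1/86.4$, $\mu_F=1/75.1$ and $\cN_F\approx232.06$. The equality $\nu=\mu_S$ defines a second threshold,
\[
\epsilon_1=\Big(1-\frac{\mu_S}{\mu_F}\Big)\cN_F^{-1}\approx0.056\%,
\]
well below $\cN_F^{-1}\approx0.43\%$. All three regimes of Theorem \ref{t:count} occur. For $\epsilon<\epsilon_1$, one large release eliminates the population. For $\epsilon_1\le\epsilon<\cN_F^{-1}$, no finite number of releases does, whatever their sizes, by Propositions \ref{p:depth} and \ref{p:lower}.

For $\epsilon=0$, take $\gamma=0.6$, $r=0.485$, $\rho=6$, $M^*=6000$ and $\delta=9\times10^{-4}$. Condition \eqref{single} is then met by one batch of $6.7\times10^7$ males per hectare. This is far more than the roughly $2\times10^6$ used in \cite{AD} over 25 to 63 releases, but it needs no maintenance phase.

\section{Conclusion}

We have determined, up to a bounded term, the least number of releases in the model of \cite{AD}, for all parameters satisfying \eqref{standing} and every stock above $J_\infty$. This number grows at most like $\ln\ln(1/\eta)$, whereas bounded gaps force it to grow at least like $\ln(1/\eta)$. When $a>0$, one ratio $q$ governs the number of releases, the admissible spacing of the dates, and the cost of $n$ releases. When $\nu<\mu_M$, it also fixes the shape of the optimal campaigns.

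The results are asymptotic, and the constants in the error terms have not been optimized. The gain at a given operational target has still to be assessed numerically. The model is deterministic and describes an isolated population without Allee effect. With a strong Allee effect, as in \cite{SBD}, finitely many releases suffice. With immigration, we expect the gaps to remain bounded. Within the model, we have not settled the geometric calendars of ratio exactly $q$, nor the analogue of Theorem \ref{t:shape} for $\nu\ge\mu_M$.

\end{document}
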